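# Minimax rates for two-sample instrumental variable estimation with a binary exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sample instrumental variable (IV) studies often pair $n_1$ outcome records with a much smaller number $n_0$ of exposure records. Estimators that are efficient under the usual mean restriction, such as those of Sun (2018), then have worst-case error of order $n_0^{-1/2}$. This paper determines how far that rate can be improved when the error is independent of the IV up to a known distance $\nu$ in total variation. We consider a binary exposure and a balanced binary IV, with no covariates, a bounded effect, a bounded error second moment and a known positive lower bound on the first stage. We also assume that the characteristic function of the error among compliers is bounded below by a multiple of $(1+|t|)^{-s}$, $s>3/2$, or of $e^{-t^2/2}$. When this multiple and the first-stage bound are small enough, we find the minimax rate up to constants, jointly in $n_0\le n_1$, $\nu$ and the IV strength. In the polynomial case with fixed strength, $\nu=0$ and $n_0\ge1$, the rate is

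$$n_0^{-(s-1)/(2s)}\left\{\frac{\log(e+n_1/n_0^{s+1})}{n_1}\right\}^{1/(2s)}.$$

At fixed strength, the order $n_0^{-1/2}$ can be improved if and only if $n_0/n_1\to0$ and $\nu^2n_0\to0$. One estimator attains the rate without knowledge of the decay.

KEY WORDS: data fusion, instrumental variable, minimax lower bound, characteristic function, weak instrument

## 1 Introduction

IV methods allow the effect of an exposure $A$ on an outcome $Y$ to be estimated despite unmeasured confounding. They remain available when the IV $Z$ is recorded with $Y$ in one sample and with $A$ in another (Klevmarken 1982, Angrist & Krueger 1992). The two samples can differ greatly in size. In the public housing study analyzed by Sun (2018), where $Z$ and $A$ are both binary, there are 279,129 outcome records and 21,718 exposure records. It is then natural to ask how far records of one kind can substitute for records of the other.

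Two-sample methods usually rest on a model which, in the absence of covariates, reads

$$Y=\beta A+\epsilon,\qquad E(\epsilon\mid Z)=E(\epsilon).\tag{1}$$

Inoue & Solon (2010) compared the classical estimators, and Graham et al. (2016) and Shu & Tan (2020) developed doubly robust ones. Sun (2018) derived the efficiency bound from the full data model and proposed multiply robust, locally efficient estimators; see also Sun & Miao (2022). Graham et al. (2024) placed the problem in a general theory of data fusion, and Kasenally et al. (2026) treat efficient estimation and weak-IV inference with heterogeneous samples. The efficient variance under (1) contains a term proportional to $\beta^2/n_0$, which no number of outcome records can reduce.

The causal assumptions behind (1), however, are stated in terms of independence. With a constant effect and a randomized IV, the whole distribution of $\epsilon$ is free of $Z$. This is exploited in a single sample by Imbens & Rosenbaum (2005) and Poirier (2017), and higher-moment versions are used by DiTraglia & García-Jimeno (2019) for a misclassified binary exposure. We are not aware of a minimax rate for the two-sample problem under exact or approximate independence.

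In this paper, we derive that rate for a binary exposure and a balanced binary IV without covariates. The main assumption is a lower bound, polynomial of order $s>3/2$ or Gaussian, on a complier characteristic function. The first stage has a known positive lower bound, and our minimax lower bound requires the constants in these two conditions to be sufficiently small. Under exact independence and polynomial decay, the rate is a weighted geometric mean of $n_0^{-1/2}$ and $n_1^{-1/2}$. An unavoidable logarithm appears once $n_1$ is of larger order than $n_0^{s+1}$. Under Gaussian decay, additional outcome records help only logarithmically.

The main contribution is the lower bound. The hardest effects shrink as $n_1/n_0$ grows, so the rate cannot be read from an efficiency bound at a fixed law. We construct laws with different effects whose outcome distributions differ appreciably only in a sparse set of narrow frequency bands.

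Section 2 gives the model, section 3 the lower bounds, and section 4 a matching estimator and a comparison with existing methods. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Full data setting

Let $A,Z\in\{0,1\}$ with $P(Z=1)=1/2$. For a random variable $W$, write $\mathcal D(W)=E(W\mid Z=1)-E(W\mid Z=0)$, and define

$$\Delta=\mathcal D(A),\qquad \Phi(t)=\mathcal D(e^{itY}),\qquad \Psi(t)=\mathcal D(Ae^{it\epsilon}).$$

For constants $\kappa,c_*\in(0,1]$ and $\nu\in[0,1]$, consider the following assumptions.

**A1. Mean model:** (1) holds, with $|\beta|\le1$ and $E(\epsilon^2\mid Z)\le9$.

**A2. IV relevance:** $\Delta\ge\kappa$.

**A3. Approximate independence:** the laws of $\epsilon$ given $Z=0$ and given $Z=1$ are within total variation distance $\nu$.

**A4. Relevance at every frequency:** $|\Psi(t)|\ge c_*\Delta\,\gamma(t)$ for all real $t$. Here either $\gamma(t)=(1+|t|)^{-s}$ with $s>3/2$ (the polynomial case), or $\gamma(t)=e^{-t^2/2}$ (the Gaussian case).

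We denote the laws satisfying A1–A4 by $\mathcal M$. The numerical bounds in A1 are fixed for definiteness. Assumption A3 is empty when $\nu=1$, as in the mean model of Sun (2018), and states independence when $\nu=0$. If individual effects vary, (1) still holds with $\beta$ equal to the Wald estimand, and $\nu$ bounds the resulting dependence of $\epsilon$ on $Z$.

To interpret A4, suppose that $Z$ is independent of $(\epsilon,A^{(0)},A^{(1)})$ and that the potential exposures satisfy $A^{(1)}\ge A^{(0)}$. Then $\Psi/\Delta$ is the characteristic function of $\epsilon$ among compliers (cf. Imbens & Rubin 1997). For a suitable $c_*$, A4 covers the Laplace law ($s=2$), the gamma law of shape $s$ and the standard normal law. The two cases correspond to the ordinary smooth and supersmooth classes of deconvolution (Fan 1991). Butucea & Matias (2005) use a Fourier lower bound in a similar way to estimate an unknown noise scale.

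We call a law *monotone* if $P(A=1,\epsilon\in\cdot\mid Z=1)\ge P(A=1,\epsilon\in\cdot\mid Z=0)$.

### 2.2 Two-sample setting

**A5. Sampling:** we observe $n_1$ i.i.d. copies of $(Z,Y)$ and, independently, $n_0$ i.i.d. copies of $(Z,A)$, where $0\le n_0\le n_1$ and $\kappa^2n_1\ge1$.

The noise levels of the two samples, relative to the IV strength, are

$$\sigma_0=\min\{1,(\kappa^2n_0)^{-1/2}\},\qquad \sigma_1=(\kappa^2n_1)^{-1/2}\le\sigma_0 .$$

The value $\sigma_0=1$ covers an exposure sample that is absent, or too small to detect a first stage of size $\kappa$. In the polynomial case, define

$$r=\sigma_0\min\left\{1,\Big(\frac{\xi}{\sigma_0}\Big)^{1/s}\right\},\qquad \xi=\frac\nu\kappa+\sigma_1\sqrt L,\qquad L=\log\Big(e+\frac{\sigma_0^{s+1}}{\sigma_1}\Big).\tag{2}$$

In the Gaussian case, define

$$r=\sigma_0\left\{\log\Big(e+\frac{\sigma_0}{\xi}\Big)\right\}^{-1/2},\qquad \xi=\frac\nu\kappa+\sigma_1.\tag{3}$$

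## 3 Minimax lower bounds

**Result 1** *There are constants $c,\bar c,\bar\kappa>0$, depending only on $\gamma$, with the following property. If $c_*\le\bar c$, $\kappa\le\bar\kappa$, $\nu\in[0,1]$ and A5 holds, then every estimator $\hat\beta$ satisfies*

$$\sup_{P\in\mathcal M}P\big(|\hat\beta-\beta|\ge c\,r\big)\ge\frac14 .$$

*This remains true if the supremum is restricted to monotone laws.*

The source of the rate can be seen from an elementary identity. Since $A$ is binary, $e^{itY}=e^{it\epsilon}+(e^{it\beta}-1)Ae^{it\epsilon}$. Therefore

$$\Phi(t)=(e^{it\beta}-1)\Psi(t)+\mathcal D(e^{it\epsilon}),\qquad |\mathcal D(e^{it\epsilon})|\le2\nu.\tag{4}$$

Thus $\Phi$ nearly vanishes at the multiples of $2\pi/\beta$. Informally, in the polynomial case the position of the first such zero determines $\beta$ to within $\xi|\beta|^{1-s}$. The Wald ratio determines it to within $\sigma_1+\sigma_0|\beta|$. The first error decreases in $|\beta|$ and the second increases, and they are comparable at $|\beta|=r/\sigma_0$.

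The proof must show that no other feature of the outcome distribution does better. We start from a function that is small, but not zero, near each nonzero multiple of a base frequency. We then insert zeros at the multiples of $2\pi/\beta$ through an infinite product of narrow notches. This is done so that A4 holds at every frequency and all densities stay nonnegative. The logarithm in (2) is the cost of searching for the notches when they have many possible positions.

The next result shows that some condition such as A4 is needed for any uniform gain.

**Result 2** *There are absolute constants $c,\bar\kappa>0$ with the following property. If $\kappa\le\bar\kappa$ and A5 holds, then every estimator has $P(|\hat\beta-\beta|\ge c\,\sigma_0)\ge1/4$ at some monotone law satisfying A1–A3 with $\nu=0$, however large $n_1$ is.*

## 4 Rate optimal estimation

### 4.1 The estimator

Let $\mathbb P_1$ and $\mathbb P_0$ denote averages over the outcome and exposure samples, and put

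$$\hat\Gamma=\mathbb P_1\{(4Z-2)Y\},\qquad \hat\Delta=\mathbb P_0\{(4Z-2)A\},\qquad \hat\Phi(t)=\mathbb P_1\{(4Z-2)e^{itY}\}.$$

These are unbiased for $\beta\Delta$, $\Delta$ and $\Phi(t)$. Fix $\alpha\in(0,1)$ and set $K=12/\sqrt\alpha$. Let $\mathcal C$ be the set of $b\in[-1,1]$ such that, for some $d\in[\kappa,1]$,

$$|\hat\Gamma-bd|\le\frac K{\sqrt{n_1}},\qquad |\hat\Delta-d|\le\frac K{\sqrt{n_0}},\qquad |\hat\Phi(2\pi/b)|\le\frac K{\sqrt{n_1}}+2\nu .\tag{5}$$

The second constraint is omitted if $n_0=0$, and the third if $b=0$. Scanning an empirical Fourier transform over candidate periods is an old device (Kendall 1974); here we look for a zero rather than a peak.

The set $\mathcal C$ is compact. Let $\hat\beta$ be its element of largest absolute value, taking the positive one in case of a tie, and let $\hat\beta=0$ if $\mathcal C$ is empty. Choosing the largest element discards the aliases $\beta/2,\beta/3,\ldots$, which the third constraint cannot reject.

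**Result 3** *Under A1–A5, the set $\mathcal C$ contains $\beta$ with probability at least $1-\alpha/2$, and*

$$\sup_{P\in\mathcal M}P\big(|\hat\beta-\beta|>C\,r\big)\le\alpha,$$

*where $C$ depends only on $\gamma$, $c_*$ and $\alpha$.*

**Remark 1** The estimator uses $\kappa$, $\nu$ and the bounds in A1, but not $\gamma$ or $c_*$. Under the conditions of Result 1 it is therefore rate optimal for every $s>3/2$ and for the Gaussian case at once. The logarithm in (2) is not a cost of adaptation, since Result 1 allows $\gamma$ to be known.

### 4.2 Relationship to existing estimators

In the present design, with saturated working models, the doubly and triply robust estimators of Sun (2018) reduce to the two-sample Wald ratio. Its large-sample variance is the efficiency bound under (1),

$$\frac2{\Delta^2}\sum_{z=0}^1\left\{\frac{\operatorname{var}(Y\mid Z=z)}{n_1}+\frac{\beta^2\operatorname{var}(A\mid Z=z)}{n_0}\right\}.$$

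The worst-case standard error has order $\sigma_0$ when $\kappa^2n_0\ge1$. With $n_1$ linked records it would have order $\sigma_1$. The minimax rate lies between these two benchmarks.

**Result 4** *Fix $\gamma$ and $c_*$, and consider a sequence of $(n_0,n_1,\kappa,\nu)$ satisfying the conditions of Result 1 and $\kappa^2n_0\ge1$. Then:*

*(i) $r/\sigma_0\to0$ if and only if $n_0/n_1\to0$ and $\nu^2n_0\to0$;*

*(ii) $r=O(\sigma_1)$ if and only if $n_1=O(n_0)$.*

By part (i), dependence of order $n_0^{-1/2}$ is enough to make the existing rate minimax. By part (ii), even exact independence does not deliver the linked-data rate uniformly, unless the exposure sample is a fixed fraction of the whole. Table 1 gives special cases. For example, with $s=2$, $\nu=0$ and $n_0\le n_1\le n_0^3$, the minimax rate is $(n_0n_1)^{-1/4}$.

Table 1: Minimax rates for fixed $\kappa\le\bar\kappa$ and $c_*\le\bar c$. Except in the last row, $n_0\ge1$.

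| Setting | Polynomial case | Gaussian case |
|---|---|---|
| $\nu\ge n_0^{-1/2}$ | $n_0^{-1/2}$ | $n_0^{-1/2}$ |
| $0<\nu\le n_0^{-1/2}$, limit $n_1\to\infty$ | $n_0^{-(s-1)/(2s)}\nu^{1/s}$ | $[n_0\log\{e+1/(\nu^2n_0)\}]^{-1/2}$ |
| $\nu=0$ | $n_0^{-(s-1)/(2s)}\{\log(e+n_1/n_0^{s+1})/n_1\}^{1/(2s)}$ | $\{n_0\log(e+n_1/n_0)\}^{-1/2}$ |
| $\nu=0$, $n_0=0$ | $\{(\log n_1)/n_1\}^{1/(2s)}$ | $(\log n_1)^{-1/2}$ |

## 5 Discussion

Under A1–A5, and for sufficiently small $c_*$ and $\kappa$, this paper gives the exact order at which outcome records substitute for exposure records. The gain over the mean model can be polynomial. It requires both a condition such as A4 and independence to within $o(n_0^{-1/2})$, and the latter is demanding when effects are heterogeneous.

Several questions remain open. The constants in (5) are conservative, and we make no claim about performance at moderate sample sizes. Our lower bound uses $s>3/2$, and for rougher errors the zeros of $\Phi$ beyond the first may improve the rate. We have also not treated covariates or an estimated sampling mechanism. It would be of interest to learn whether the rate can be combined with the multiple robustness of Sun (2018).

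## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $\gamma$ unless stated otherwise. We write $\widetilde u(t)=\int e^{ity}u(y)\,dy$.

Let $f(y)=(2+e^y+e^{-y})^{-1}$ be the logistic density. Its variance is $\pi^2/3$, its transform is $\widetilde f(t)=\pi t/\sinh(\pi t)$, and

$$\tfrac14e^{-|y|}\le f(y)\le e^{-|y|},\qquad e^{-|x|}\le f(y-x)/f(y)\le e^{|x|}.\tag{6}$$

Put $\langle u_1,u_2\rangle=\int u_1u_2/f$, with norm $\|\cdot\|$.

We use the standard reduction to testing (Tsybakov 2009, Chapter 2). Suppose that two priors have sets of effect values at distance at least $2\delta$, and that the induced laws of the data are within total variation $1/2$. Then every estimator has $P(|\hat\beta-\beta|\ge\delta)\ge1/4$ at some law in their supports. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and the fact that $1+\chi^2$ is multiplicative over product laws.

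**Lemma A1** *Let $0<b\le1/6$. Let $0\le H\le C_1f$ and $|D_*|\le C_1f$, with $\int H\ge1$ and $\int D_*=0$. For $\kappa$ below a constant depending on $C_1$, the functions*

$$q(y,1\mid z)=\tfrac12f(y)+z\kappa H(y),\qquad q(y,0\mid z)=f(y)-\tfrac12f(y-b)-\kappa D_*(y)-z\kappa H(y)$$

*define a density of $(\epsilon,A)$ given $Z=z$. With $Y=bA+\epsilon$, the law is monotone and satisfies A1–A3 with $\beta=b$ and $\nu=0$. Moreover $\Psi=\kappa\widetilde H$, $P(A=1\mid Z=z)=\frac12+z\kappa\int H$, and the density of $Y$ given $Z=z$ is*

$$f-\kappa D_*+z\kappa\{H(\cdot-b)-H\}.$$

Proof: By (6), $q(\cdot,0\mid z)\ge(1-e^{1/6}/2-2C_1\kappa)f\ge f/4$ for small $\kappa$. The sum $q(\cdot,0\mid z)+q(\cdot,1\mid z)$ is free of $z$, integrates to one and is at most $2f$. The outcome density is $q(y,0\mid z)+q(y-b,1\mid z)$. The other assertions follow directly from the formulas. ∎

**The least favorable family:** Fix $\theta,\zeta\in(0,\theta_0]$, where $\theta_0\le1/6$ is a sufficiently small constant. Here $\theta$ is the size of the effect and $\zeta$ its relative perturbation. Let $T=2\pi/\theta$. For $\tau\in[T,(1+\zeta)T]$ put $b=2\pi/\tau$, so that $0\le\theta-b\le\zeta\theta$.

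On the strip $\mathbb S=\{t=x+i\lambda:x\in\mathbb R,\ |\lambda|\le2\}$, using the principal square root, define

$$\chi_a(t)=1-\exp[-a\{(9+t^2)^{1/2}-3\}],\qquad F(t)=e^{it\theta}-1-\theta\chi_\theta(t)-\chi_{\zeta\theta}(t),$$

$$w_k(t)=\frac t{k\tau}\exp\{i(t-k\tau)-(t-k\tau)^2\},\qquad N_\tau(t)=\prod_{k\ne0}\{1-w_k(t)\},$$

$$m_\tau(t)=\frac{F(t)N_\tau(t)}{e^{itb}-1}.$$

Note that $F$ does not depend on $\tau$. The product converges locally uniformly and vanishes at every $k\tau\ne0$, while $F(0)=0$. Hence $m_\tau$ is analytic in a neighborhood of $\mathbb S$. Also $N_\tau(0)=1$ and $F'(0)=i\theta$, so $m_\tau(0)=\tau/T$. Each of $F$, $N_\tau$ and $m_\tau$ satisfies $u(-t)=\overline{u(t)}$ for real $t$, so the inverse transforms below are real.

**Lemma A2** *For $\theta_0$ small enough, $|m_\tau|\ge c$ on the real line. Moreover $m_\tau$ is bounded on $\mathbb S$, and*

$$\sup_{|\lambda|\le2}\int\gamma(x)\,|m_\tau(x+i\lambda)-1|\,dx\le C(\zeta+\theta^{1/3}).$$

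Proof: Let $j$ be an integer nearest to $x/\tau$, and put $u=t-j\tau$. The function $(e^{iz}-1)/z$ has no zero on the rectangle $|\Re z|\le\pi$, $|\Im z|\le2$. Hence

$$c\theta|u|\le|e^{itb}-1|\le C\theta|u|.\tag{7}$$

*Bounds for $F$.* On $\mathbb S$, the quantity $(9+t^2)^{1/2}-3$ has real part at least $-1$ and modulus at most $C|t|$. So $|\chi_a(t)|\le C\min(1,a|t|)$ for $0<a\le1$. Since $|e^{it\theta}-e^{itb}|\le C\min(1,\zeta\theta|t|)$, we get

$$|F(t)-(e^{itb}-1)|\le C\{\theta\min(1,\theta|t|)+\min(1,\zeta\theta|t|)\}.\tag{8}$$

For real $t$ with $|t|\ge1$, we have $\chi_a(t)\ge c\min(1,a|t|)$. As $\Re(e^{it\theta}-1)\le0$, also

$$|F|^2\ge|e^{it\theta}-1|^2+(\theta\chi_\theta+\chi_{\zeta\theta})^2.$$

For real $t$ with $|t|\ge T/2$, it follows that

$$|F(t)|\ge c\{\theta+|e^{itb}-1|\}\ge c\theta(1+|u|).\tag{9}$$

*Bounds for $N_\tau$.* Writing $t/(k\tau)=1+(t-k\tau)/(k\tau)$ gives, on $\mathbb S$,

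$$|w_k|+|\partial_tw_k|+|k|^{-1}|\partial_\tau w_k|\le Ce^{-3(x-k\tau)^2/4}.\tag{10}$$

Thus $\sum_k|w_k|\le C$, and every subproduct of $N_\tau$ is bounded by $C$. The factors with $k\ne j$ have product $1+O(e^{-T^2/8})$.

If $j\ne0$, then $w_j(j\tau)=1$ and (10) give $|N_\tau|\le C\min(1,|u|)$. For real $u$, the function $1-e^{iu-u^2}$ vanishes only at zero, has derivative $-i$ there, and tends to one at infinity. Therefore, for large $T$,

$$|1-w_j|\ge|1-e^{iu-u^2}|-|u|e^{-u^2}/T\ge c\min(1,|u|).$$

So $|N_\tau|\ge c\min(1,|u|)$ for real $t$ with $j\ne0$.

*Conclusion.* If $j=0$, then (7), (8) and $N_\tau=1+O(e^{-T^2/8})$ give $|m_\tau-1|\le C(\theta+\zeta)$, which is below $1/2$. If $j\ne0$ and $t$ is real, then (7) and (9) give

$$|m_\tau|\ge c(1+|u|)\min(1,|u|)/|u|\ge c.$$

If $j\ne0$ and $t\in\mathbb S$, then $|F|\le C(1+\theta|u|)$, so that

$$|m_\tau|\le C\left\{1+\frac1{\theta(1+|u|)}\right\}.$$

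These bounds extend to $u=0$ by continuity. On the $j$th period, $|x|\ge|j|T/2$. Since $\gamma(x)\le C|x|^{-3/2}$, the integral in the lemma is at most

$$C(\theta+\zeta)+CT\log T\sum_{j\ge1}\gamma(jT/2)\le C(\zeta+\theta^{1/3}).\qquad∎$$

Let $g(t)=(1+t^2/9)^{-s/2}$ in the polynomial case and $g(t)=e^{-t^2/2}$ in the Gaussian case. Then $g=\widetilde p$ for a probability density $p$, that of a difference of two gamma variables or of a normal variable. We have $g\ge\gamma$ on the real line and $|g(t)|\le C\gamma(x)$ on $\mathbb S$.

Put $G=(1+\widetilde f)g$, and define $H_\tau$, $D_*$ and $D_\tau$ by

$$\widetilde H_\tau=Gm_\tau,\qquad \widetilde D_*=GF,\qquad D_\tau=H_\tau(\cdot-b)-H_\tau .$$

Then $\widetilde D_\tau=GFN_\tau$, $\int H_\tau=2\tau/T\in[2,3]$ and $\int D_*=0$.

**Lemma A3** *For $\theta_0$ small enough, $0\le H_\tau\le Cf$, $|D_*|\le Cf$ and $|D_\tau|\le Cf$. Also $|\widetilde H_\tau|\ge c\gamma$ on the real line.*

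Proof: Let $J$ be the inverse transform of $gm_\tau$. In the inversion integral for $J-p$, move the contour to $\lambda=-2\operatorname{sign}(y)$. This is allowed because $m_\tau$ is bounded on $\mathbb S$ and $|g|\le C\gamma$. Lemma A2 gives

$$|J(y)-p(y)|\le C(\zeta+\theta^{1/3})e^{-2|y|}.$$

The same argument gives $p(y)\le Ce^{-2|y|}$.

Now $H_\tau=J+f*J$. By (6), $cf\le p+f*p\le Cf$ and

$$|H_\tau-p-f*p|\le C(\zeta+\theta^{1/3})f.$$

Hence $0\le H_\tau\le Cf$ for small $\theta_0$, and $|D_\tau|\le Cf$. Since $|F|\le C$ on $\mathbb S$, the contour argument applied to $gF$ gives $|D_*|\le Cf$. The last assertion follows from $G\ge\gamma$ and Lemma A2. ∎

**Lemma A4** *Let $a=\zeta\gamma(T/2)$.*

*(i) For all $\tau,\tau'\in[T,(1+\zeta)T]$, $\|D_\tau-D_{\tau'}\|\le Ca$.*

*(ii) If $\theta\le\zeta$, then $\|D_\tau-D_*\|\le Ca$. If in addition $\tau$ and $\tau'$ are independent and uniform on a subinterval of length $\ell$, then*

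$$E\,|\langle D_\tau-D_*,D_{\tau'}-D_*\rangle|\le Ca^2/\ell .$$

Proof: Since $1/f=2+e^y+e^{-y}$, Plancherel's theorem gives, for $|u_1|,|u_2|\le Cf$,

$$|\langle u_1,u_2\rangle|\le C\max_{\lambda\in\{0,\pm1/2\}}\int|\widetilde u_1(x+i\lambda)|\,|\widetilde u_2(x+i\lambda)|\,dx.\tag{11}$$

The formulas for $\widetilde D_\tau$ and $\widetilde D_*$ extend analytically to these three lines, where $|G|\le C\gamma(x)$.

Write $v_{k,\tau}(x)=e^{-(x-k\tau)^2/2}$. Telescoping the product and using (10) gives

$$|N_\tau-1|\le C\sum_{k\ne0}v_{k,\tau},\qquad |N_\tau-N_{\tau'}|\le C\sum_{k\ne0}\min(1,|k|\zeta T)(v_{k,\tau}+v_{k,\tau'}).$$

For the second bound, use the mean value inequality in $\tau$ when $|k|\zeta T\le1$, and the triangle inequality otherwise.

For every $k\ne0$ and every admissible $\tau$, we have the three bounds

$$|F(t)|\le C(\theta+|k|\zeta)(1+|x-k\tau|),$$

$$(\theta+|k|\zeta)\min(1,|k|\zeta T)\le C|k|\zeta,$$

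$$\gamma(x)(1+|x-k\tau|)\,v_{k,\tau}(x)\le C\gamma(kT/2)\,e^{-(x-k\tau)^2/8}.$$

The first follows from (8) and $|e^{itb}-1|\le C\theta|t-k\tau|$. The second uses $\theta T=2\pi$. The third uses $\gamma(x)\le\gamma(k\tau)(1+|x-k\tau|)^s$ in the polynomial case, and $x^2/2+(x-k\tau)^2/4\ge(k\tau)^2/6$ in the Gaussian case.

Set $a_k=\zeta|k|\gamma(kT/2)$ and $S_\tau(x)=\sum_{k\ne0}a_ke^{-(x-k\tau)^2/8}$. On the three lines, the preceding bounds give

$$|\widetilde D_\tau-\widetilde D_{\tau'}|\le C(S_\tau+S_{\tau'}),\qquad\text{and}\qquad|\widetilde D_\tau-\widetilde D_*|\le CS_\tau\ \text{ if }\theta\le\zeta .$$

Furthermore,

$$\int S_\tau S_{\tau'}=2\sqrt\pi\sum_{k,l\ne0}a_ka_l\,e^{-(k\tau-l\tau')^2/16}.$$

We have $\sum a_k^2\le Ca^2$. In the polynomial case this holds because $a_k\le Ca|k|^{1-s}$ and $s>3/2$. In the Gaussian case, $a_k\le a|k|e^{-(k^2-1)/2}$. Taking $\tau'=\tau$ and using $2a_ka_l\le a_k^2+a_l^2$ gives $\int S_\tau^2\le Ca^2$. With (11), this proves both norm bounds.

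For the last assertion, integrate first over whichever of $\tau,\tau'$ has the coefficient of larger modulus. This gives

$$Ee^{-(k\tau-l\tau')^2/16}\le\frac{C}{\ell(|k|+|l|)}.$$

Hilbert's inequality, $\sum_{k,l\ge1}a_ka_l/(k+l)\le\pi\sum_{k\ge1}a_k^2$, completes the proof. ∎

**Proof of result 1:**

Let $P_\tau$ be the law that Lemma A1 builds from $(b,H_\tau,D_*)$. Its first stage is $2\kappa\tau/T\le3\kappa$. By Lemma A3, it is monotone and belongs to $\mathcal M$ for every $\nu$, provided $\bar c$ and $\bar\kappa$ are small. Its outcome densities are

$$f-\kappa D_*\quad(Z=0),\qquad f+\kappa(D_\tau-D_*)\quad(Z=1),$$

and both are at least $f/2$ for small $\bar\kappa$.

Take $\zeta=c_0\sigma_0$, where $c_0\le\theta_0$ is a small constant. One exposure record has $\chi^2$ divergence at most $C\kappa^2\zeta^2$ between $P_\tau$ and $P_T$, and $n_0\kappa^2\zeta^2\le c_0^2$. So, for small $c_0$, the law of the exposure sample under any $P_\tau$ is within total variation $1/8$ of its law under $P_T$.

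*Step 1: two hypotheses.* Let $\xi_1=\max(\sigma_1,\nu/\kappa)$ and $\tau=(1+\zeta)T$. In the polynomial and Gaussian cases respectively, take

$$\theta=\theta_0\min\{1,(\xi_1/\sigma_0)^{1/s}\}\qquad\text{or}\qquad\theta=\theta_0\{\log(e+\sigma_0/\xi_1)\}^{-1/2}.$$

Then $\gamma(T/2)=\gamma(\pi/\theta)\le\xi_1/\sigma_0$. Lemma A4 gives $\|D_\tau-D_T\|\le Cc_0\xi_1$.

Suppose first that $\xi_1=\sigma_1$. One outcome record has $\chi^2$ divergence at most $\kappa^2\|D_\tau-D_T\|^2\le Cc_0^2/n_1$. For small $c_0$, the two laws of the outcome sample are within total variation $1/4$.

Suppose instead that $\xi_1=\nu/\kappa$. Modify $P_\tau$ by adding $\kappa(D_T-D_\tau)$ to $q(\cdot,0\mid1)$. We check that the new law is in $\mathcal M$.

- The added function is bounded by $C\kappa f$. For small $\bar\kappa$, the density stays nonnegative and $E(\epsilon^2\mid Z)\le9$.
- Its integral and first moment vanish, because $\widetilde D_\tau(0)=0$ and $\widetilde D_\tau'(0)=2i\theta$ for every $\tau$. Thus (1) holds.
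- By the Cauchy–Schwarz inequality, its $L^1$ norm is at most $\kappa\|D_T-D_\tau\|\le Cc_0\nu\le\nu$. Thus A3 holds.
- The functions $q(\cdot,1\mid z)$ are unchanged. Hence so are $\Psi$, monotonicity and the law of the exposure sample.

The modified law has exactly the same outcome distribution as $P_T$.

In either case we have two laws in $\mathcal M$ whose data distributions are within total variation $1/2$, and whose effects differ by at least $\zeta\theta/2$. This gives a lower bound of order $\sigma_0\theta$. It proves the result in the Gaussian case, where $\xi\le2\xi_1$. In the polynomial case, it proves the result whenever $L$ is bounded by a constant or $\nu/\kappa\ge\sigma_1\sqrt L$.

*Step 2: the logarithm.* It remains to treat the polynomial case with $\xi\le2\sigma_1\sqrt L$ and $X=\sigma_0^{s+1}/\sigma_1\ge X_0$. Here $X_0$ is a large constant, chosen after $c_0$. We use the second moment method for mixtures (Ingster & Suslina 2003). Take

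$$\theta=\theta_0(\sigma_1\sqrt L/\sigma_0)^{1/s}=\theta_0\sigma_0(\sqrt L/X)^{1/s},\qquad \ell=\zeta T/3 .$$

We have $L=\log(e+X)$ and $\zeta/\theta=(c_0/\theta_0)(X/\sqrt L)^{1/s}$. So, for large $X_0$, $\theta\le\zeta$ and $\ell\ge X^{1/(2s)}$.

Let the two priors make $\tau$ uniform on the first third and on the last third of $[T,(1+\zeta)T]$. Their effect values are at distance at least $\zeta\theta/7\ge cr$.

Let $P_*$ be the law of $(Z,Y)$ with outcome densities $f-\kappa D_*$ for $Z=0$ and $f$ for $Z=1$. For independent draws $\tau,\tau'$ from one of the priors, put

$$W=\tfrac12n_1\kappa^2\langle D_\tau-D_*,D_{\tau'}-D_*\rangle.$$

The $\chi^2$ divergence of the mixed law of the outcome sample from $P_*^{n_1}$ is

$$E(1+W/n_1)^{n_1}-1\le E\big(|W|e^{|W|}\big).$$

Since $\gamma(T/2)\le\theta^s$, we have $n_1\kappa^2a^2\le c_0^2L$. For small $c_0$, Lemma A4 therefore gives $|W|\le L/(4s)$ and $E|W|\le L/\ell$. The divergence is at most

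$$L\,(e+X)^{1/(4s)}X^{-1/(2s)},$$

which is below $1/16$ for large $X_0$.

Under each prior, the law of both samples is thus within total variation $1/8+1/8$ of a common law: the product of $P_*^{n_1}$ and the law of the exposure sample under $P_T$. The two mixtures are within $1/2$ of each other, and the result follows. ∎

**Proof of result 2:**

Let $\zeta=c_0\sigma_0$, $b=1/12$ and $b'=(1+\zeta)/12$. Apply Lemma A1 with $D_*=0$ to the two pairs

$$\big(b,\ 12f*1_{[0,b']}\big)\qquad\text{and}\qquad\big(b',\ 12f*1_{[0,b]}\big).$$

Both laws have outcome density $f$ given $Z=0$, and both have

$$\Phi(t)=12\kappa\widetilde f(t)\,(e^{itb}-1)(e^{itb'}-1)/(it).$$

Their outcome distributions therefore coincide. Their first stages are $\kappa(1+\zeta)$ and $\kappa$. For small $c_0$, the laws of the exposure sample are within total variation $1/8$, as in the proof of result 1. The effects differ by $\zeta/12$. ∎

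**Proof of result 3:**

Constants may now also depend on $c_*$ and $\alpha$. Put $b_n=r/\sigma_0$. From (2), (3), $\xi\ge\sigma_1$ and $\sigma_1\le\sigma_0\le1$, we have $\sigma_1\le2r\le2b_n$.

*Two events.* Since $EY^2\le16$, the variances of $\hat\Gamma$, $\hat\Delta$ and $\hat\Phi(t)$ are at most $64/n_1$, $4/n_0$ and $4/n_1$. By Chebyshev's inequality and (4), the pair $(\beta,\Delta)$ satisfies (5) with probability at least $1-72/K^2=1-\alpha/2$. This proves the coverage statement.

Let $I$ be the interval of radius $2\pi\sigma_0/b_n$, centered at $2\pi/\beta$ if $\beta\ne0$ and $\sigma_0\le1/(8K)$, and centered at zero otherwise. We use the bracketing maximal inequality (van der Vaart & Wellner 1996, Theorem 2.14.2). For a class bounded by 2, it states that the expected supremum of the empirical process is at most

$$C\int_0^2\{1+\log N_{[\,]}(\delta)\}^{1/2}d\delta,$$

where $N_{[\,]}$ is the $L^2$ bracketing number. The real and imaginary parts of $(4z-2)e^{ity}$ are Lipschitz in $t$ with constant $2|y|$. A grid on $I$ therefore gives $N_{[\,]}(\delta)\le1+C|I|/\delta$. By Markov's inequality, with probability at least $1-\alpha/2$,

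$$\sup_{t\in I}|\hat\Phi(t)-\Phi(t)|\le C\kappa\sigma_1\{\log(e+\sigma_0/b_n)\}^{1/2}.\tag{12}$$

We work on the intersection of the two events. Write $b=\hat\beta$, and let $d$ accompany it in (5). Since $\beta\in\mathcal C$, we have $|b|\ge|\beta|$.

*Small estimates.* By (5), $|bd-\beta\Delta|\le2K\kappa\sigma_1$. If $\sigma_0<1$, then also $|d-\Delta|\le2K\kappa\sigma_0$. The identity $(b-\beta)\Delta=(bd-\beta\Delta)+b(\Delta-d)$ then gives

$$|b-\beta|\le2K(\sigma_1+\sigma_0|b|).\tag{13}$$

If $\sigma_0=1$, (13) follows from $|b-\beta|\le2|b|$. So $|b-\beta|\le Cr$ whenever $|b|\le9Kb_n$.

*Large estimates.* Suppose $|b|>9Kb_n$, and put $u=\beta/b$ and $t=2\pi/b$. Then $|b|d\ge4K\kappa\sigma_1$, so $\beta\Delta/(bd)\ge1/2$. Hence $0<u\le1$ and $u\Delta\ge\kappa/2$. Also $\sigma_1/|b|\le\sigma_0$, so (13) gives $1-u\le4K\sigma_0$.

We claim that $t\in I$. If $\sigma_0>1/(8K)$, then $|t|\le2\pi/(9Kb_n)\le2\pi\sigma_0/b_n$. Otherwise $u\ge1/2$, and $|t-2\pi/\beta|=|t|(1-u)/u\le2\pi\sigma_0/b_n$.

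By A4 and $\sin(\pi u)\ge2u(1-u)$,

$$|e^{it\beta}-1|\,|\Psi(t)|\ge4u(1-u)c_*\Delta\gamma(t)\ge2c_*\kappa(1-u)\gamma(t).$$

By (4), (5) and (12), the left side is at most $4\nu+C\kappa\sigma_1\{\log(e+\sigma_0/b_n)\}^{1/2}$. As $|b-\beta|=|b|(1-u)$,

$$|b-\beta|\le\frac{C|b|}{\gamma(2\pi/b)}\left[\frac\nu\kappa+\sigma_1\{\log(e+\sigma_0/b_n)\}^{1/2}\right].\tag{14}$$

Note that $b_n<1/9$ here, because $|b|\le1$.

In the polynomial case, this means $b_n=(\xi/\sigma_0)^{1/s}$. Then $\sigma_0/b_n\le(\sigma_0^{s+1}/\sigma_1)^{1/s}$, so the bracket in (14) is at most $C\xi$. Consequently

$$|b-\beta|\le C\xi|b|^{1-s}\le C\xi b_n^{1-s}=Cr.$$

In the Gaussian case, put $M=e+\sigma_0/\xi=\exp(b_n^{-2})\ge e^{81}$. Then $\xi\le2\sigma_0/M$ and $1/\gamma(2\pi/b)=\exp(2\pi^2/b^2)\le M^{1/4}$. So (14) is at most

$$C\sigma_0M^{-3/4}\{\log(e+\sqrt{\log M})\}^{1/2}\le C\sigma_0(\log M)^{-1/2}=Cr.\qquad∎$$

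**Proof of result 4:**

Here $\sigma_0=(\kappa^2n_0)^{-1/2}$. Put $x=\sigma_0/\sigma_1=(n_1/n_0)^{1/2}\ge1$. By (2) and (3), $r/\sigma_0\to0$ exactly when $\xi/\sigma_0\to0$. Now

$$\xi/\sigma_0=\nu\sqrt{n_0}+\sqrt L/x,$$

with $L$ read as 1 in the Gaussian case. Since $1\le L\le\log(e+x)$, part (i) follows.

For part (ii), $r/\sigma_1\le x$ in both cases. Conversely, $r/\sigma_1\ge x^{1-1/s}$ in the polynomial case, and $r/\sigma_1\ge x\{\log(e+x)\}^{-1/2}$ in the Gaussian case. Hence $r/\sigma_1$ is bounded exactly when $x$ is bounded. ∎
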